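# Limits and Exact Efficiency of Queue-Length-Based Matching and Learning on Service Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a service platform that assigns Poisson streams of jobs, on arrival, to servers with their own queues, while it learns Bernoulli match rewards with means in $[r_*,1]$. Total capacity exceeds total demand. An *index algorithm* ranks servers by a function of an optimistic reward estimate and of $d$ times the queue length. The function is continuous and strictly monotone, and it lets a long enough queue outweigh any reward. When the horizon $T$ grows with $d\to0$ and $dT\to\infty$, we show that every limit of the expected matching rates is a mixture of equilibria of a market in which queue lengths act as prices. This yields an exact formula for the worst-case fraction of the optimal payoff that the algorithm earns. Regret is sublinear on all instances if and only if both conditions on $d$ hold and the index is equivalent, on the relevant range, to the reward minus a congestion charge.

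These results answer a question of Sun and Zhao about their inventory balancing algorithm, which discounts rewards exponentially in the queue length. In the same regime it maximizes the product of the rewards rather than their sum, and its worst-case efficiency is exactly $2\sqrt{r_*}/(1+r_*)$. On one two-server instance its regret is linear under every tuning. For $d=T^{-1/2}$ and means below one, we identify its limit on every instance. In particular, it can earn more when it must learn the rewards than when it is told them.

*Key words:* service platforms; matching; online learning; queueing; inventory balancing; stable matching

## 1. Introduction

A platform that books consultations must weigh the quality of a match against the backlog of the provider. The simplest approach is to score each provider by these two quantities and choose the highest score. This needs no demand forecast and no optimization routine, and unknown match qualities can be replaced by estimates.

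Sun and Zhao (n.d.) model such a platform with first-come-first-served queues at the servers. Their main algorithm solves a barrier problem in every period and has sublinear regret. They also propose a scoring rule, called inventory balancing (IB), which multiplies an upper confidence bound (UCB) on the reward by $e^{-dq}$, where $q$ is the queue length. IB is about as good as the main algorithm in their experiments, and they leave its analysis open.

In this paper we ask what an arbitrary scoring rule optimizes, and how much payoff its functional form can cost. Consider two servers and two job types, each type arriving at a rate just below one, with mean rewards
$$r=\begin{pmatrix}0.9&0.4\\0.4&0.1\end{pmatrix}.$$
The diagonal matching has the larger sum, $1.0$ against $0.8$. The other matching has the larger product, $0.16$ against $0.09$. With $d=T^{-1/2}$, IB settles on essentially the second matching, and it loses about a fifth of the payoff however long the horizon is.

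Taking logarithms turns IB into a rule of a familiar kind. A general score admits no such transformation, so there is no evident objective function on which to base a drift argument. Our main technical contribution is a limit theorem that needs none (Theorem 1). We show that the long-run distribution of queue lengths and assignments is a fractional stable matching. Cutting it along the quantiles of the queue lengths produces exact market equilibria. The argument requires neither a unique equilibrium nor convergence of the queues.

The limit theorem gives the exact worst-case efficiency of each rule (Theorem 2), and it leads to a characterization of the rules with sublinear regret (Theorem 3). For IB, the efficiency is the ratio of the geometric to the arithmetic mean of the smallest and largest possible rewards (Theorem 4). No retuning removes the linear regret (Theorem 5). Finally, when several matchings have the same product, we determine which one the exploration bonus selects (Theorem 6). Such ties are built into rewards that factor into a patient term and a physician term, as they do in the case study of Sun and Zhao.

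Section 2 reviews related work. Sections 3 and 4 describe the model and the algorithms. Section 5 treats general indices, Section 6 treats IB, and Section 7 concludes. All proofs are in the e-companion.

## 2. Literature Review

Our work connects four lines of research.

The first concerns learning match rewards in queues. It includes Huang (2015), Hsu et al. (2022) and van Kempen et al. (2024). A later version of the paper of Sun and Zhao adds an algorithm based on Lyapunov optimization (Sun et al. 2023). These papers design particular algorithms and bound their losses. We determine the performance of a whole class, most of whose members have linear regret.

The second uses queue lengths as prices. It is well known that subtracting a small multiple of the backlog from the reward is nearly optimal (Stolyar 2005, Neely 2010). The closest result to Theorems 1 and 2 is that of Ashlagi et al. (2020). They bound the allocative loss of waiting lists by the size of the price adjustments, for agents whose utility is a value minus a waiting cost. We remove this additive structure, quantify the resulting loss exactly, and prove that additivity is necessary. The sufficiency part of Theorem 3 and Proposition 1 are versions of these known results.

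Multiplicative discounts come from online allocation. There, either a match consumes budget in proportion to its reward (Mehta et al. 2007) or each product has a single price (Golrezaei et al. 2014). Ma and Simchi-Levi (2020) use additive charges to handle several prices per product under adversarial arrivals. We are not aware of an earlier efficiency guarantee for multiplicative discounts in the queueing model.

The third is matching theory. Our equilibria are those of a market with non-quasilinear utilities, as in Demange and Gale (1985). Deterministic price adjustment under gross substitutes goes back to Arrow et al. (1959). The proof of Theorem 1 adapts two ideas from the stable marriage problem to the occupation measure of a queueing system. One is that the stability constraints of a fractional stable matching are tight on its support (Roth et al. 1993). The other is the quantile decomposition of Teo and Sethuraman (1998). Lemma 3 uses the shortest-path potential of Rochet (1987), and plays the role of a smoothness inequality in the sense of Roughgarden (2015).

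The fourth concerns UCB algorithms (Auer et al. 2002). Lemma 2 is an instance of the principle that delay costs an additive term in stochastic bandits (Joulani et al. 2013). Kalvit and Zeevi (2021) and Khamaru and Zhang (2024) show that UCB divides its pulls among tied arms in asymptotically deterministic proportions. Theorem 6 finds these proportions under capacity constraints and queueing delays.

## 3. Model

We use the model of Sun and Zhao. There are $I$ job types, $J$ servers, and slots $t=1,\dots,T$. The numbers $A_i(t)$ of type-$i$ arrivals are independent Poisson variables with means $\lambda_i>0$, and $\lambda:=\sum_i\lambda_i<J$. Every job is assigned on arrival. In each slot, each server with work completes its oldest job.

Let $\Gamma_{ij}(t)$ be the number of type-$i$ jobs sent to server $j$ in slot $t$. The queue lengths at the start of a slot satisfy
$$Q_j(1)=0,\qquad Q_j(t+1)=\Big(Q_j(t)+\sum_i\Gamma_{ij}(t)-1\Big)^+.$$
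A completed job yields an observed, independent Bernoulli reward with unknown mean $r_{ij}\in[r_*,1]$. The constant $r_*\in(0,1)$ is known and fixed throughout. An *instance* consists of $I$, $J$, the arrival rates and the matrix $r$.

Let $N_{ij}(t)$ and $h_{ij}(t)$ count the jobs assigned and completed on the pair $(i,j)$ by the end of slot $t$. The expected matching rates and the payoff are
$$x(T):=\mathbb E[h(T)]/T,\qquad R(T):=T\langle r,x(T)\rangle .$$
A *plan* is an element of
$$\mathcal X:=\Big\{x\ge0:\ \sum_jx_{ij}=\lambda_i\ \text{ for all } i,\quad \sum_ix_{ij}\le1\ \text{ for all } j\Big\}.$$
The benchmark is $R^*:=\max_{x\in\mathcal X}\langle r,x\rangle$, and $\mathrm{Reg}(T):=TR^*-R(T)\ge0$. The *efficiency* of an algorithm is
$$\inf_{\text{instances}}\ \liminf_{T\to\infty}\frac{R(T)}{TR^*}.$$

## 4. Index Algorithms

**Definition 1.** An *index* is a continuous function $\phi:[r_*,1]\times[0,\infty)\to\mathbb R$ with two properties.

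1. It is strictly increasing in its first argument and strictly decreasing in its second.
2. For every $p$ there is a $p'$ with $\phi(1,p')<\phi(r_*,p)$.

Examples are $r-p$, $r/(1+p)$, and the IB index $re^{-p}$. We write $\bar p$ for the solution of $\phi(1,\bar p)=\phi(r_*,0)$.

**Algorithm 1** (index $\phi$, scale $d=d_T>0$). In every slot $t$:

*Step 1.* Set $r_{ij}(t)=1$ if $h_{ij}(t-1)=0$. Otherwise, with $\bar r_{ij}(t-1)$ the average observed reward, set
$$r_{ij}(t)=\max\Big\{r_*,\ \min\Big\{1,\ \bar r_{ij}(t-1)+\sqrt{\tfrac{2\log(t-1)}{h_{ij}(t-1)}}\Big\}\Big\}.\tag{1}$$

*Step 2.* For each type $i$, choose $j_i(t)\in\arg\max_j\phi\big(r_{ij}(t),dQ_j(t)\big)$. Ties are broken in any way before the arrivals of the slot are seen.

*Step 3.* Send the type-$i$ arrivals to $j_i(t)$, and record the rewards of completed jobs.

We call the scale *moderate* if $d\to0$ and $dT\to\infty$ as $T\to\infty$. Constants $c,C>0$ may depend on the instance and on $\phi$, but not on $T$ or $d$.

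The scaled queue lengths play the role of prices in the following static market.

**Definition 2.** A plan $x$ is an *equilibrium* if there are prices $p\in[0,\infty)^J$ such that

1. $x_{ij}>0$ only if $j$ maximizes $\phi(r_{ij},p_j)$, and
2. $p_j>0$ only if $\sum_ix_{ij}=1$.

Since $\lambda<J$, some server has price zero. Hence $\phi(r_{ij},p_j)\ge\phi(r_*,0)$ whenever $x_{ij}>0$. It follows that all equilibrium prices lie in $[0,\bar p]$ and that the set of equilibria is compact.

## 5. Analysis of Index Algorithms

We first control the queues and the estimation errors. Let $Q^{\max}:=\max_{t\le T+1}\sum_jQ_j(t)$, and assume $T\ge2$.

**Lemma 1.** *There is a $d_0\in(0,1]$ such that, for $d\le d_0$, we have $\mathbb E\sum_jQ_j(t)\le C/d$ for all $t$, and $\mathbb E[Q^{\max}]\le C(1/d+\log T)$.*

**Lemma 2.** *(i) Under any assignment policy, the expected number of slots in which some $r_{ij}(t)<r_{ij}$ is at most $C$.*

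*(ii) Under Algorithm 1 with $d\le d_0$,*
$$\mathbb E\sum_{t\le T}\sum_{i,j}\Gamma_{ij}(t)\big(r_{ij}(t)-r_{ij}\big)^+\le C\big(1/d+\sqrt{T\log T}\big).$$

Our first main result describes the long-run behavior of every index.

**Theorem 1.** *For every index, every moderate scale and every instance, each limit point of $x(T)$ is a convex combination of equilibria.*

The idea is to compare two ranks. When a job joins a server, rank the server's queue length within its own long-run distribution. Rank also the job's best available score within the long-run distribution for its type, with high scores first. The second rank is at least the first, because that server was always an option for that type.

Both ranks average one half. For the job, this holds because arrivals are independent of the state. For the server, it holds because inflow and outflow balance at every price level. The two ranks must therefore coincide, and the assignments made at each common rank form an equilibrium.

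To compute the efficiency, we need one more notion. For rewards $a,b\in[r_*,1]$ and prices $p,p'\in[0,\bar p]$, say that $(a,p)$ *beats* $(b,p')$ if
$$\phi(a,p)\ge\max\{\phi(b,p'),\ \phi(r_*,0)\}.$$
A *chain* from $p_1$ to $p_{n+1}$ is a sequence in which $(a_k,p_k)$ beats $(b_k,p_{k+1})$ for $k=1,\dots,n$. It is a *cycle* if $n\ge1$ and $p_{n+1}=p_1$. Define
$$\rho(\phi):=\inf_{\text{cycles}}\frac{a_1+\dots+a_n}{b_1+\dots+b_n}\in[r_*,1].$$

**Lemma 3.** *The number $\rho(\phi)$ is the largest $\rho$ for which some function $\alpha:[0,\bar p]\to\mathbb R$ satisfies*
$$a-\alpha(p)\ \ge\ \rho b-\alpha(p')\qquad\text{whenever }(a,p)\text{ beats }(b,p').\tag{2}$$
*For $\rho=\rho(\phi)$, one can take $\alpha\ge0$ with $\alpha(0)=0$.*

**Theorem 2.** *Every equilibrium $x$ satisfies $\langle r,x\rangle\ge\rho(\phi)R^*$. For every moderate scale, the efficiency of Algorithm 1 is exactly $\rho(\phi)$.*

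Call $\phi$ *additive* if there is a function $g$ such that
$$\phi(r,p)=\phi(r-g(p),0)\qquad\text{whenever }\phi(r,p)\ge\phi(r_*,0),$$
with $r-g(p)\in[r_*,1]$ at these points. Options outside this range are worse than any empty server, so no equilibrium uses them.

**Theorem 3.** *Algorithm 1 has $\mathrm{Reg}(T)=o(T)$ on every instance if and only if $\phi$ is additive and the scale is moderate.*

The platform is thus free to choose how the congestion charge grows with the queue, but it must subtract that charge from the reward.

## 6. Analysis of Inventory Balancing

### 6.1. Exact Efficiency

**Theorem 4.** *Let $\phi(r,p)=r\psi(p)$, where $\psi$ is continuous and decreases strictly from $\psi(0)=1$ to zero at infinity. Then*
$$\rho(\phi)=\frac{2\sqrt{r_*}}{1+r_*}.$$
*In particular, this is the efficiency of IB under every moderate scale.*

The guarantee does not depend on the number of types or servers, or on the shape of the discount. Rescaling all rewards leaves the equilibria of these indices unchanged. An instance with $\max r_{ij}/\min r_{ij}=\kappa$ therefore earns, in the limit, at least the fraction $2\sqrt\kappa/(1+\kappa)$ of the benchmark. This fraction is about $0.94$ for $\kappa=2$ and $0.57$ for $\kappa=10$.

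One might hope to repair IB with another scale, or with discounts that vary by server and over time. The next result rules this out.

**Theorem 5.** *Let $I=J=2$ and $\lambda_1=\lambda_2=3/4$, and let*
$$r=\begin{pmatrix}1&m\\m&r_*\end{pmatrix},\qquad \sqrt{r_*}<m<\frac{1+r_*}2 .$$
*Suppose that type $i$ is sent to a server $j_i(t)$ maximizing $r_{ij}(t)w_j(t)$. The weights $w_j(t)>0$ and the tie-breaking may be chosen in any way before the arrivals of slot $t$, even with knowledge of $r$. Then $\mathrm{Reg}(T)\ge cT-C\log T$, with constants that do not depend on these choices.*

### 6.2. The Limiting Plan

Call an index *separable* if it equals $f(r)-p$, where $f$ is twice continuously differentiable and $f'>0$. IB makes the same choices as the separable index with $f=\log$. Applying $f$ entrywise, let
$$\mathcal X_f:=\arg\max_{x\in\mathcal X}\langle f(r),x\rangle .$$
By complementary slackness, $\mathcal X_f$ is the set of equilibria. For IB, it consists of the plans that maximize $\prod_{i,j}r_{ij}^{x_{ij}}$.

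**Proposition 1.** *For a separable index, $d\le d_0$ and $t\le T$, both $\mathbb E[N(t)]$ and $\mathbb E[h(t)]$ lie within distance $C(dT+1/d+\sqrt{T\log T})$ of $t\mathcal X_f$.*

With $d=T^{-1/2}$, IB therefore earns at least $\frac{2\sqrt{r_*}}{1+r_*}TR^*-C\sqrt{T\log T}$. Replacing $r_{ij}(t)$ by $e^{r_{ij}(t)}$ in its score gives $f(r)=r$, and hence regret $O(\sqrt{T\log T})$.

When $\mathcal X_f$ contains several plans, their payoffs can differ. The exploration bonus then decides among them.

**Theorem 6.** *Take a separable index and $d=T^{-1/2}$, and suppose that all $r_{ij}<1$. Then $x(T)$ converges to the unique maximizer $x^\circ$ over $\mathcal X_f$ of*
$$H(x):=\sum_{i,j}f'(r_{ij})\sqrt{x_{ij}} .$$
*For IB, $H(x)=\sum_{i,j}\sqrt{x_{ij}}/r_{ij}$.*

We apply this result to rewards of product form. The case study of Sun and Zhao has this form, although its rewards are not Bernoulli. By *informed IB* we mean IB run with the true means in place of (1), with ties broken toward the lowest-numbered server.

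**Corollary 1.** *Let $r_{ij}=\sigma_i\omega_j<1$, with distinct $\sigma_i>0$ and distinct $\omega_j>0$. Let $I\ge2$, $\lambda>1$ and $d=T^{-1/2}$. Then IB has linear regret. If $\lambda_i\sigma_i^2$ is strictly increasing in $\sigma_i$, its limiting payoff per slot is strictly larger than that of informed IB. If $\lambda_i\sigma_i^2$ is strictly decreasing in $\sigma_i$, it is strictly smaller.*

Informed IB treats all types alike, because $\sigma_i$ cancels from every comparison. The exploration bonus does not scale with $\sigma_i$, so it sorts the types. It continues to do so even though its size tends to zero.

## 7. Concluding Remarks

Under a moderate scale, an index algorithm behaves like a market in which jobs pay with congestion. Its worst-case efficiency is a cycle ratio of the index, and this ratio equals one only for additive indices. Inventory balancing optimizes the product of the rewards, at a worst-case cost that depends only on their range.

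Two questions remain open. We give no convergence rate for nonseparable indices, since Theorem 1 rests on compactness. We also determine the choice among several equilibria only for separable indices at the scale $d=T^{-1/2}$. At larger scales, queue fluctuations may compete with the exploration bonus.

## References

Arrow KJ, Block HD, Hurwicz L (1959) On the stability of the competitive equilibrium, II. *Econometrica* 27(1).

Ashlagi I, Leshno J, Qian P, Saberi A (2020) Queue lengths as constantly adapting prices: Allocative efficiency under random dynamics. *ACM Conference on Economics and Computation*.

Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Demange G, Gale D (1985) The strategy structure of two-sided matching markets. *Econometrica* 53(4).

Golrezaei N, Nazerzadeh H, Rusmevichientong P (2014) Real-time optimization of personalized assortments. *Management Science* 60(6).

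Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4).

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research* 70(2).

Huang L (2015) The value-of-information in matching with queues. arXiv:1503.07975.

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *International Conference on Machine Learning*.

Kalvit A, Zeevi A (2021) A closer look at the worst-case behavior of multi-armed bandit algorithms. *Advances in Neural Information Processing Systems* 34.

Khamaru K, Zhang CH (2024) Inference with the upper confidence bound algorithm. Preprint.

Ma W, Simchi-Levi D (2020) Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research* 68(6).

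Mehta A, Saberi A, Vazirani U, Vazirani V (2007) AdWords and generalized online matching. *Journal of the ACM* 54(5).

Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems* (Morgan & Claypool).

Rochet JC (1987) A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16(2).

Roth AE, Rothblum UG, Vande Vate JH (1993) Stable matchings, optimal assignments, and linear programming. *Mathematics of Operations Research* 18(4).

Roughgarden T (2015) Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5).

Rüschendorf L (2009) On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139(11).

Stolyar AL (2005) Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm. *Queueing Systems* 50(4).

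Sun X, Chai S, Zhao J (2023) Congestion-aware matching and learning for service platforms. Working paper, revised version.

Sun X, Zhao J (n.d.) Congestion-aware matching and learning for service platforms. Working paper.

Teo CP, Sethuraman J (1998) The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research* 23(4).

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2024) Learning payoffs while routing in skill-based queues. arXiv:2412.10168.

## E-Companion

We begin with facts used in several proofs.

*Estimates.* For each pair $e=(i,j)$, draw its sequence of rewards in advance, and let $\xi_{e,n}$ be the mean of the first $n$ terms. Put $L:=\sqrt{2\log T}$. For $0<\eta\le1$, define
$$\mathcal G_\eta:=\big\{|\xi_{e,n}-r_e|\le\eta L/\sqrt n\ \text{ for all } e \text{ and all } n\le T\big\}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal G_1^c)\le2IJ/T^3$. The law of the iterated logarithm gives $\mathbb P(\mathcal G_\eta^c)\to0$ for each fixed $\eta$. On $\mathcal G_\eta$,
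$$r_e(t)-r_e\le\frac{(1+\eta)L}{\sqrt{h_e(t-1)}}\qquad\text{if }h_e(t-1)\ge1.\tag{EC.1}$$

*Assignments.* Let $y_{ij}(t):=\lambda_i\mathbf 1\{j_i(t)=j\}$. This is the conditional mean of $\Gamma_{ij}(t)$ given everything that precedes the arrivals of slot $t$. We exchange the two inside expectations when the other factors are known at that time.

*Regret.* Let $\alpha_j\ge0$ and $\beta_i$ be optimal dual variables for $R^*$, so that $\alpha_j+\beta_i\ge r_{ij}$ and $R^*=\sum_j\alpha_j+\sum_i\lambda_i\beta_i$. Let $D_j$ count the idle slots of server $j$, and let $B_i$ count the unfinished type-$i$ jobs. Accounting for every slot and every job gives
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{i,j}(\alpha_j+\beta_i-r_{ij})h_{ij}(T)+\sum_j\alpha_jD_j+\sum_i\beta_iB_i\Big].\tag{EC.2}$$

**Proof of Lemma 1.** Put $\theta_J=2$. For $k=J-1,\dots,1$, use Definition 1 to choose $\theta_k\ge2$ with $\phi(1,\theta_k-1)<\phi(r_*,\theta_{k+1}+1)$. For a set $U$ of servers, define
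$$\Psi_U:=\sum_{j\in U}Q_j-\frac{\theta_1+\dots+\theta_{|U|}}d,\qquad\Psi_\emptyset:=0.$$
Call a nonempty $U$ *active* if $\Psi_U\ge\max_{U'}\Psi_{U'}-1/d$. Let $U$ be active, with $|U|=k$. Comparing it with the sets obtained by removing or adding one server gives
$$dQ_j\ge\theta_k-1\quad(j\in U),\qquad dQ_j\le\theta_{k+1}+1\quad(j\notin U).$$
So all servers in $U$ are busy. If $k<J$, no job is sent to $U$, and $\Psi_U$ falls by $k$. If $k=J$, then $\Psi_U$ changes by $A-J$, where $A$ is Poisson with mean $\lambda$. For any set, $\Psi_U$ rises by at most $A$.

Since $\lambda<J$, there is an $\varepsilon>0$ with $\gamma:=\max\{e^{-\varepsilon},\mathbb Ee^{\varepsilon(A-J)}\}<1$. Let $Z(t):=\sum_Ue^{\varepsilon\Psi_U(t)}$. Each nonempty inactive set contributes at most $e^{-\varepsilon/d}Z(t)$ to this sum. Hence
$$\mathbb E Z(t+1)\le1+\big(\gamma+2^Je^{-\varepsilon/d}\,\mathbb Ee^{\varepsilon A}\big)\,\mathbb EZ(t).$$
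For small $d$ the coefficient is at most $(1+\gamma)/2$. As $Z(1)\le2^J$, we get $\sup_t\mathbb EZ(t)\le C$. For $U=\{1,\dots,J\}$, Jensen's inequality now gives $\mathbb E\Psi_U(t)\le C$ and
$$\mathbb E\max_{t\le T+1}\Psi_U(t)\le\varepsilon^{-1}\log\sum_{t\le T+1}\mathbb EZ(t)\le C\log T.\qquad\square$$

**Proof of Lemma 2.** (i) For $t\ge2$, apply Hoeffding's inequality to each of the at most $t-1$ possible sample sizes. This gives $\mathbb P(r_e(t)<r_e)\le(t-1)^{-3}$, which is summable.

(ii) Suppose that the $n$th job on the pair $e$ is assigned in slot $t$. At most $Q^{\max}$ jobs are unfinished after that slot, and at most one job on $e$ is completed during it. Thus
$$h_e(t-1)\ge n-Q^{\max}-1.\tag{EC.3}$$
The first $Q^{\max}+1$ jobs on $e$ contribute at most one each. By (EC.1), on $\mathcal G_1$ the others contribute at most $\sum_{k\le N_e(T)}2L/\sqrt k\le4L\sqrt{N_e(T)}$. By Cauchy–Schwarz, $\mathcal G_1^c$ contributes $O(1)$ to the expectation. Lemma 1 and $\mathbb EN_e(T)\le\lambda T$ complete the proof. $\square$

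**Proof of Theorem 1.** Fix a subsequence along which $x(T)\to x$. Let $\tau$ be an independent uniform slot. By Lemma 1, the vectors
$$\big(dQ(\tau),\ (j_i(\tau))_i,\ r(\tau)\big)$$
are tight. Pass to a further subsequence along which they converge in law to some $(P,(j_i)_i,\hat r)$, and along which $\mathbb ED_j/T\to s_j$ for each $j$. The expected final backlog is $O(1/d)=o(T)$, so $x_{ij}=\lambda_i\mathbb P(j_i=j)$.

*Step 1: choices are optimal for the true rewards.* By Lemma 2, almost surely $\hat r\ge r$ and $\hat r_{ij_i}=r_{ij_i}$ for all $i$. The choice rule of Algorithm 1 is a closed condition, so it holds in the limit. Therefore, almost surely,
$$\phi(r_{ij_i},P_{j_i})\ge\phi(\hat r_{ij},P_j)\ge\phi(r_{ij},P_j)\qquad\text{for all }i,j.\tag{EC.4}$$

*Step 2: flows balance at each price.* Let $g$ be bounded and Lipschitz, and put $\tilde g(p)=\int_0^pg$. Write
$$\Delta_j(t):=Q_j(t+1)-Q_j(t)=\sum_i\Gamma_{ij}(t)-1+\mathbf 1\{j\text{ is idle in slot }t\}.$$
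Then
$$\big|\tilde g(dQ_j(t+1))-\tilde g(dQ_j(t))-d\,g(dQ_j(t))\Delta_j(t)\big|\le C_gd^2\Delta_j(t)^2.$$
Sum over $t$, take expectations, and divide by $dT$. An idle server has $Q_j(t)=0$, and $\mathbb E|\tilde g(dQ_j(T+1))|$ is bounded by Lemma 1. The errors are thus $O(d+1/(dT))$, and in the limit
$$\sum_i\lambda_i\,\mathbb E\big[g(P_j)\mathbf 1\{j_i=j\}\big]+s_jg(0)=\mathbb E\,g(P_j).$$
Treat idleness as a type $0$. Define the measures $\mu_{ij}:=\lambda_i\mathbb P(j_i=j,\,P_j\in\cdot\,)$ for $i\ge1$, and $\mu_{0j}:=s_j\delta_0$. We have shown that
$$\sum_{i\ge0}\mu_{ij}=\mathrm{Law}(P_j).\tag{EC.5}$$
Comparing total masses gives $\lambda_0:=\sum_js_j=J-\lambda$.

*Step 3: ranks agree.* For $i\ge1$, let $c_{ij}(p):=-\phi(r_{ij},p)$ and $W_i:=\min_jc_{ij}(P_j)$. Let $c_{0j}(p):=p$ and $W_0:=0$. Each $c_{ij}$ is strictly increasing, and $W_i\le c_{ij}(P_j)$. By (EC.4), the image measures satisfy
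$$\sum_j\mu_{ij}\circ c_{ij}^{-1}=\lambda_i\,\mathrm{Law}(W_i)\qquad(i\ge0).\tag{EC.6}$$
Let $F_j$ and $G_i$ be the distribution functions of $P_j$ and $W_i$. Since $W_i\le c_{ij}(P_j)$, for every $p\ge0$ we have
$$G_i(c_{ij}(p))\ge F_j(p),\qquad G_i(c_{ij}(p)-)\ge F_j(p-).\tag{EC.7}$$
Add these two inequalities, integrate against $\mu_{ij}$, and sum over $i\ge0$ and $j$. Any random variable $X$ with distribution function $F$ has $\mathbb E[F(X)+F(X-)]=1$. The left side is therefore $\sum_{i\ge0}\lambda_i=J$ by (EC.6), and the right side is $J$ by (EC.5). Hence both inequalities in (EC.7) are equalities for $\mu_{ij}$-almost every $p$.

*Step 4: decomposition.* We use the distributional transform (Rüschendorf 2009). If $X$ has distribution function $F$ and, given $X$, the variable $V$ is uniform on $[F(X-),F(X)]$, then $V$ is uniform on $[0,1]$ and $X=F^{-1}(V)$ almost surely.

Spread the mass that $\mu_{ij}$ puts at $p$ uniformly over $[F_j(p-),F_j(p)]$, which may be a single point. This gives a measure $\nu_{ij}$ on $[0,1]$. By (EC.5), $\sum_{i\ge0}\nu_{ij}$ is Lebesgue measure. By Step 3, the interval is also $[G_i(c_{ij}(p)-),G_i(c_{ij}(p))]$. So, by (EC.6), $\sum_j\nu_{ij}$ is $\lambda_i$ times Lebesgue measure. The densities $x_{ij}^v$ of the $\nu_{ij}$ thus satisfy
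$$\sum_{i\ge0}x^v_{ij}=1,\qquad\sum_jx^v_{ij}=\lambda_i\qquad\text{for almost every }v\in(0,1).$$

Put $p^v_j:=F_j^{-1}(v)$. Under the joint measure of $(p,v)$ just constructed, almost everywhere $p=F_j^{-1}(v)$ and $c_{ij}(p)=G_i^{-1}(v)$. Hence, for almost every $v$,
$$x^v_{ij}>0\quad\Longrightarrow\quad c_{ij}(p^v_j)=G_i^{-1}(v).$$
For every pair, (EC.7) gives $G_i(c_{ij}(p^v_j))\ge F_j(p^v_j)\ge v$, and so $c_{ij}(p^v_j)\ge G_i^{-1}(v)$.

For $i\ge1$, these two facts say that $x^v$ uses only best servers at the prices $p^v$. For $i=0$, the first says that a server with spare capacity has price zero. So the rows $i\ge1$ of $x^v$ form an equilibrium for almost every $v$. Finally, $x_{ij}=\int_0^1x^v_{ij}\,dv$, and the convex hull of the equilibria is compact. $\square$

**Proof of Lemma 3.** Summing (2) around a cycle shows that $\rho\le\rho(\phi)$.

Now let $\rho=\rho(\phi)$, and give a chain the weight $\sum_k(a_k-\rho b_k)$. Every cycle has nonnegative weight. Let $\alpha(p)$ be the infimum of the weights of chains from $p$ to $0$, allowing the empty chain when $p=0$. Such chains exist because $(1,p)$ beats $(r_*,0)$.

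Given a nonempty chain from $p$ to $0$, choose $u\in[r_*,a_1]$ with $\phi(u,0)=\phi(a_1,p)$. Replacing $(a_1,p)$ by $(u,0)$ gives a cycle of no larger weight. Hence $\alpha\ge0$ and $\alpha(0)=0$. If $(a,p)$ beats $(b,p')$, prepending this step to chains from $p'$ gives $\alpha(p)\le a-\rho b+\alpha(p')$, which is (2). $\square$

**Proof of Theorem 2.** *The guarantee.* Let $x$ be an equilibrium with prices $p$. Take $\rho=\rho(\phi)$ and $\alpha$ from Lemma 3, and put $\beta_i:=\max_j\{\rho r_{ij}-\alpha(p_j)\}$. If $x_{ij}>0$, then $(r_{ij},p_j)$ beats every $(r_{ij'},p_{j'})$, so $r_{ij}\ge\beta_i+\alpha(p_j)$. Servers that are not full have $\alpha(p_j)=0$. Thus, for every plan $x'$,
$$\langle r,x\rangle\ge\sum_i\lambda_i\beta_i+\sum_j\alpha(p_j)\ge\rho\langle r,x'\rangle .$$
By Theorem 1, the efficiency is at least $\rho(\phi)$.

*Tightness.* We may assume that $\rho(\phi)<1$. Take any cycle with ratio below one. It has $n\ge2$, and we read its indices modulo $n$. After an arbitrarily small perturbation,
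$$0<p_k<\bar p,\qquad\phi(a_k,p_k)>\max\{\phi(b_k,p_{k+1}),\phi(r_*,0)\}.\tag{EC.8}$$
To achieve this, raise each $a_k<1$ slightly and lower each $b_k>r_*$ slightly. Then move the prices into $(0,\bar p)$ by a much smaller amount. The comparisons not made strict by the first two changes are between $(1,p_k)$ and an option with reward $r_*$. These are strict because $p_k<\bar p$.

Fix $0<\eta<1/n$. Build an instance with servers $0,1,\dots,n$ and two types for each $k=1,\dots,n$.

- Type $k$ has rate $1-\eta$. Its reward is $a_k$ at server $k$, $b_k$ at the next server of the cycle, and $r_*$ elsewhere.
- Type $k'$ has rate $2\eta$. Its reward at server $k$ is the solution $u_k$ of $\phi(u_k,p_k)=\phi(r_*,0)$, and it is $r_*$ elsewhere.

Let $x^*$ send type $k$ to server $k$, and split type $k'$ equally between servers $k$ and $0$. This is an equilibrium with prices $p^*=(0,p_1,\dots,p_n)$.

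Consider any equilibrium, with prices $q$. Let $U^+:=\{j:q_j>p_j^*\}$. At the prices $q$, a type that uses a server outside $U^+$ under $x^*$ strictly prefers it to every server in $U^+$. So $U^+$ can be filled only by types that $x^*$ places entirely within $U^+$. If $0\in U^+$, their total rate is below $|U^+|$, because $x^*$ does not fill server $0$. Otherwise their total rate is $(1-\eta)|U^+|$. Servers in $U^+$ have positive prices and must be full, so $U^+$ is empty.

Let $U^-:=\{j:q_j<p_j^*\}$, which excludes server $0$. For $k\in U^-$, both types $k$ and $k'$ strictly prefer server $k$ to every server outside $U^-$. The load on $U^-$ is then at least $(1+\eta)|U^-|$, so $U^-$ is also empty.

Thus $q=p^*$, and by (EC.8) every equilibrium sends type $k$ to server $k$. Moving each type $k$ to the next server of the cycle gives a feasible plan. By Theorem 1,
$$\limsup_{T\to\infty}\frac{R(T)}{TR^*}\le\frac{(1-\eta)\sum_ka_k+2n\eta}{(1-\eta)\sum_kb_k}.$$
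Let $\eta\to0$, and take the infimum over cycles. $\square$

**Proof of Theorem 3.** By Theorem 2, it suffices to prove two statements: $\rho(\phi)=1$ exactly when $\phi$ is additive, and sublinear regret on all instances forces a moderate scale.

*Additivity.* Suppose that $\rho(\phi)=1$, and take $\alpha$ from Lemma 3. If $\phi(r,p)\ge\phi(r_*,0)$, choose $u$ with $\phi(u,0)=\phi(r,p)$. The options $(r,p)$ and $(u,0)$ beat each other, so (2) gives $u=r-\alpha(p)$. Hence $\phi$ is additive.

Conversely, let $\phi$ be additive, and let $(a,p)$ beat $(b,p')$. If $\phi(b,p')<\phi(r_*,0)$, raise $b$ until equality holds, which is possible because $p'\le\bar p$. Additivity then gives $a-g(p)\ge b-g(p')$, for the raised value of $b$ and hence for the original one. So (2) holds with $\rho=1$.

*The scale.* Take $I=1$, $J=2$, $\lambda=3/2$ and rewards $(1,r_*)$. By (EC.2),
$$\mathrm{Reg}(T)=(1-r_*)\,\mathbb ED_1+r_*\,\mathbb E[Q_1(T+1)+Q_2(T+1)].$$
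Assume that this is $o(T)$.

Suppose first that $d\ge d_1>0$ along a subsequence, and put $k:=\lceil\bar p/d_1\rceil$. If $Q_1(t)\le k$, then with probability $e^{-\lambda(k+1)}$ nothing arrives in slots $t,\dots,t+k$, and server 1 is idle in slot $t+k$. The expected number of slots with $Q_1(t)\le k$ is therefore $o(T)$. If $Q_1(t)>k$ and $Q_2(t)=0$, server 2 is selected, so it is idle only when nothing arrives. Hence $\mathbb E[D_1+D_2]\le e^{-3/2}T+o(T)$. This contradicts $\mathbb E[D_1+D_2]\ge(2-\lambda)T=T/2$.

Suppose next that $dT\le K$ along a subsequence. Note that $r_{11}(t)\equiv1$. Put $r':=(1+r_*)/2$, and let $p_0>0$ solve $\phi(1,p_0)=\phi(r',0)$. By (EC.1), on $\mathcal G_1$ we have $r_{12}(t)\le r'$ once $h_{12}(t-1)\ge n_0$, for some integer $n_0\le C\log T$. Server 2 completes a job in every slot in which it receives one. So at most $n_0$ slots send it jobs while $r_{12}(t)>r'$.

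Consider the last $n:=\lfloor T\min\{1,p_0/(2K)\}\rfloor$ slots. If one of them selects server 2 with $r_{12}(t)\le r'$, then $Q_1(t)\ge p_0/d\ge2n$, and so $Q_1(T+1)\ge n$. Otherwise, on $\mathcal G_1$,
$$Q_1(T+1)\ge\sum_{t>T-n}A_1(t)-n_0\max_{t\le T}A_1(t)-n.$$
The right side exceeds $n/4$ with probability tending to one. In both cases the regret is linear, a contradiction. $\square$

**Proof of Theorem 4.** Put $s:=r_*^{-1/2}$ and $\rho:=2s/(s^2+1)=2\sqrt{r_*}/(1+r_*)$.

Choose $p$ with $\psi(p)=\sqrt{r_*}$. Then $(\sqrt{r_*},0)$ beats $(1,p)$, and $(\sqrt{r_*},p)$ beats $(r_*,0)$. This cycle has ratio $\rho$, so $\rho(\phi)\le\rho$.

For the converse, define the increasing concave function
$$M(u):=(s^2+1)u-s-\big((s-u)^+\big)^2,\qquad u\ge1.$$
We claim that
$$2s\min\{s^2,uw\}\ \le\ M(u)+M(w)\ \le\ (s^2+1)uw\qquad(u,w\ge1).\tag{EC.9}$$

The slack in the right inequality is
$$(s^2+1)(u-1)(w-1)-(s-1)^2+\big((s-u)^+\big)^2+\big((s-w)^+\big)^2.$$
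It does not increase if we replace $s^2+1$ by $2$, and $u,w$ by $\min\{u,s\},\min\{w,s\}$. After these replacements it equals $(u+w-s-1)^2\ge0$.

For the left inequality, monotonicity of $M$ lets us assume $uw\le s^2$, and symmetry lets us assume $u\le s$. The function $E(u,w):=M(u)+M(w)-2suw$ is concave in each variable. So it suffices to check $w=1$ and $w=s^2/u$. For $w=1$, concavity in $u\in[1,s]$ reduces the claim to
$$E(1,1)=0,\qquad E(s,1)=s(s-1)^2\ge0.$$
For the other endpoint,
$$E(u,s^2/u)=(s-u)^2\Big(\frac{s^2+1}u-1\Big)\ge0.$$
This proves (EC.9).

Now set $\alpha(p):=r_*M(1/\psi(p))/(s^2+1)$. Let $(a,p)$ beat $(b,p')$, and put $u:=a\psi(p)/r_*$. Then $u\ge1$ and $b/r_*\le\min\{s^2,u/\psi(p')\}$. The two halves of (EC.9) give
$$a-\alpha(p)\ \ge\ \frac{r_*M(u)}{s^2+1}\ \ge\ \rho b-\alpha(p').$$
By Lemma 3, $\rho(\phi)\ge\rho$. $\square$

**Proof of Theorem 5.** The plan $x_{11}=3/4$, $x_{21}=1/4$, $x_{22}=1/2$ is optimal, with dual variables $\alpha=(m-r_*,0)$ and $\beta=(1-m+r_*,r_*)$. The pair $(1,2)$ has slack $1+r_*-2m>0$, and both $\beta_i$ are positive. By (EC.2),
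$$\mathrm{Reg}(T)\ge c\,\mathbb E[N_{12}(T)+Q_1(T+1)].\tag{EC.10}$$

Call a slot *sorted* if $j_1(t)=1$ and $j_2(t)=2$. Multiplying the two comparisons cancels the weights, so a sorted slot has $r_{11}(t)r_{22}(t)\ge r_{12}(t)r_{21}(t)$. Unless some estimate is below its mean, this gives $r_{22}(t)\ge m^2>r_*$. On $\mathcal G_1$, (EC.1) then forces $h_{22}(t-1)<n_0$, for some integer $n_0\le C\log T$. We count the sorted slots with this property in two groups.

- Each sorted slot with $N_{22}(t-1)<n_0$ increases $N_{22}$ with probability $1-e^{-3/4}$. The expected number of such slots is at most $Cn_0$.
- In a slot with $h_{22}(t-1)<n_0\le N_{22}(t-1)$, server 2 completes either a type-1 job or one of its first $n_0$ type-2 jobs. There are at most $N_{12}(T)+n_0$ such slots.

By Lemma 2(i), the expected number of sorted slots is thus at most $\mathbb EN_{12}(T)+C\log T$. A slot with $j_2(t)=2$ is either sorted or has $j_1(t)=2$. Since $\lambda_1=\lambda_2<1$,
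$$\mathbb EN_{22}(T)\le2\,\mathbb EN_{12}(T)+C\log T.$$
Server 1 completes at most $T$ jobs, so $\mathbb E[N_{12}(T)+N_{22}(T)+Q_1(T+1)]\ge T/2$. Therefore $3\,\mathbb E[N_{12}(T)+Q_1(T+1)]\ge T/2-C\log T$, and (EC.10) completes the proof. $\square$

**Proof of Proposition 1.** Fix $x\in\mathcal X_f$. The choice rule and the capacity constraints on $x$ give
$$\langle f(r(t)),x-y(t)\rangle\le d\sum_jQ_j(t)\Big(1-\sum_iy_{ij}(t)\Big).$$
Squaring the queue recursion gives
$$\mathbb E\sum_jQ_j(t)\Big(1-\sum_iy_{ij}(t)\Big)\le C-\tfrac12\mathbb E\big[\|Q(t+1)\|_2^2-\|Q(t)\|_2^2\big].$$
Let $b(t):=f(r(t))-f(r)$. Summing over slots, we get for every $t\le T$
$$\langle f(r),\,tx-\mathbb EN(t)\rangle+\mathbb E\sum_{t'\le t}\langle b(t'),x\rangle\ \le\ \mathbb E\sum_{t'\le t}\langle b(t'),\Gamma(t')\rangle+CdT.\tag{EC.11}$$
By Lemma 2, the sum on the left is at least $-C$, and the sum on the right is at most $C(1/d+\sqrt{T\log T})$.

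The matrix $\mathbb EN(t)$ is nonnegative and has row sums $\lambda_it$. By Lemma 1, its column sums are at most $t+C/d$. It therefore violates the linear constraints that define $t\mathcal X_f$ by at most $C(dT+1/d+\sqrt{T\log T})$.

By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, where the constant depends only on the constraint matrix. This proves the claim for $\mathbb EN(t)$. Lemma 1 extends it to $\mathbb Eh(t)$. The same proof applies to informed IB, with $b\equiv0$. $\square$

**Proof of Theorem 6.** The function $H$ is strictly concave, so $x^\circ$ is unique. Put $H^\circ:=H(x^\circ)>0$.

The column sums of $\mathbb EN(T)$ exceed $T$ by at most $C/d$. Linear programming duality therefore gives $\langle f(r),Tx^\circ-\mathbb EN(T)\rangle\ge-C/d$. With $d=T^{-1/2}$, (EC.11) becomes
$$S^\circ:=\mathbb E\sum_{t\le T}\langle b(t),x^\circ\rangle\ \le\ S+C\sqrt T,\qquad S:=\mathbb E\sum_{t\le T}\langle b(t),\Gamma(t)\rangle .\tag{EC.12}$$
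We estimate both sums to order $L\sqrt T$. Fix $\eta\in(0,1/3)$.

*Upper bound on $S$.* With $z=(r_e(t)-r_e)^+$, we have $b_e(t)\le f'(r_e)z+Cz^2$. By (EC.1) and (EC.3), on $\mathcal G_\eta$,
$$\sum_tb_e(t)\Gamma_e(t)\le2(1+\eta)Lf'(r_e)\sqrt{N_e(T)}+C(Q^{\max}+1)+CL^2\log(2+N_e(T)).$$
The last two terms have expectation $o(L\sqrt T)$. On $\mathcal G_1\setminus\mathcal G_\eta$ the same bound holds with $1$ in place of $\eta$. By Cauchy–Schwarz, this adds at most $CL\sqrt{T\,\mathbb P(\mathcal G_\eta^c)}=o(L\sqrt T)$ to the expectation, and $\mathcal G_1^c$ adds $O(1)$. Jensen's inequality yields
$$S\le2(1+\eta)L\,H(\mathbb EN(T))+o(L\sqrt T).\tag{EC.13}$$

*Lower bound on $S^\circ$.* Let $T$ be large and $t\ge\eta T$, so that $\sqrt{2\log(t-1)}\ge(1-\eta)L$. Since $r_e<1$, on $\mathcal G_\eta$ we have
$$r_e(t)-r_e\ge\min\Big\{1-r_e,\ \frac{(1-2\eta)L}{\sqrt{h_e(t-1)}}\Big\}\ge\frac{(1-2\eta)L}{\sqrt{N_e(t)+\eta T}},$$
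where $1/0=\infty$. The last expression tends to zero uniformly, so
$$b_e(t)\ge\frac{(1-3\eta)Lf'(r_e)}{\sqrt{N_e(t)+\eta T}}.$$
For earlier slots, and outside $\mathcal G_\eta$, we use $b_e(t)\ge0$. By Lemma 2(i), the exceptions to this cost $O(1)$. Dropping the indicator of $\mathcal G_\eta$ from the displayed bound then costs at most $CL\sqrt{T/\eta}\;\mathbb P(\mathcal G_\eta^c)=o(L\sqrt T)$.

Put $n_e(t):=\mathbb EN_e(t)+\eta T$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_e\frac{f'(r_e)x^\circ_e}{\sqrt{N_e(t)+\eta T}}\ge\sum_e\frac{f'(r_e)x_e^\circ}{\sqrt{n_e(t)}}\ge\frac{(H^\circ)^2}{H(n(t))}.$$
Proposition 1 places $\mathbb EN(t)$ within $o(T)$ of $t\mathcal X_f$, uniformly in $t$. Hence $H(n(t))\le\sqrt t\,H^\circ+C\sqrt{\eta T}$ for large $T$, with $C$ independent of $\eta$. It follows that
$$\liminf_{T\to\infty}\frac{S^\circ}{L\sqrt T}\ge(1-3\eta)\int_\eta^1\frac{(H^\circ)^2\,dv}{\sqrt v\,H^\circ+C\sqrt\eta}.\tag{EC.14}$$

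The right side tends to $2H^\circ$ as $\eta\to0$. Combining (EC.12)–(EC.14) gives $\liminf_TH(\mathbb EN(T)/T)\ge H^\circ$. Every limit point of $\mathbb EN(T)/T$ lies in $\mathcal X_f$, so it equals $x^\circ$. By Lemma 1, $x(T)$ has the same limit. $\square$

**Proof of Corollary 1.** For a plan with server loads $z_j=\sum_ix_{ij}$,
$$\langle\log r,x\rangle=\sum_i\lambda_i\log\sigma_i+\sum_jz_j\log\omega_j .$$
So $\mathcal X_{\log}$ consists of all plans whose loads $z$ fill the servers in decreasing order of $\omega_j$. We restrict attention to the servers with $z_j>0$. There are at least two, since $\lambda>1$.

The square root has infinite slope at zero, and $\mathcal X_{\log}$ contains the positive plan $\lambda_iz_j/\lambda$. Hence all entries of $x^\circ$ on these servers are positive. Take $\sigma_i>\sigma_{i'}$ and $\omega_j>\omega_{j'}$. Moving flow from $(i,j')$ and $(i',j)$ to $(i,j)$ and $(i',j')$ gains $(\sigma_i-\sigma_{i'})(\omega_j-\omega_{j'})>0$ per unit. Thus $\langle r,x^\circ\rangle<R^*$, and by Theorem 6 the regret is linear.

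Informed IB sends all types to the same server in each slot. By Proposition 1, its rates converge to $\lambda_iz_j/\lambda$. Its limiting payoff is therefore $(\sum_i\lambda_i\sigma_i)(\sum_jz_j\omega_j)/\lambda$.

The optimality conditions for $x^\circ$ give multipliers with $u_i+v_j>0$ and
$$x^\circ_{ij}=\frac1{\sigma_i^2\omega_j^2(u_i+v_j)^2}.$$
The row and column constraints read
$$\lambda_i\sigma_i^2=\sum_j\frac{1}{\omega_j^2(u_i+v_j)^{2}},\qquad z_j\omega_j^2=\sum_i\frac1{\sigma_i^2(u_i+v_j)^{2}}.$$
Thus $u_i$ is strictly decreasing in $\lambda_i\sigma_i^2$. Since $z_j$ is nondecreasing in $\omega_j$, the multiplier $v_j$ is strictly decreasing in $\omega_j$.

Suppose that $\lambda_i\sigma_i^2$ is strictly increasing in $\sigma_i$, and let $\sigma_i>\sigma_{i'}$. Then $u_i<u_{i'}$, and the ratio
$$\frac{x^\circ_{ij}}{x^\circ_{i'j}}=\frac{\sigma_{i'}^2}{\sigma_i^2}\Big(\frac{u_{i'}+v_j}{u_i+v_j}\Big)^2$$
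is strictly increasing in $\omega_j$. The average quality $\bar\omega_i:=\sum_jx^\circ_{ij}\omega_j/\lambda_i$ is therefore strictly increasing in $\sigma_i$. By Chebyshev's sum inequality,
$$\langle r,x^\circ\rangle=\sum_i\lambda_i\sigma_i\bar\omega_i>\frac1\lambda\Big(\sum_i\lambda_i\sigma_i\Big)\Big(\sum_jz_j\omega_j\Big).$$
If $\lambda_i\sigma_i^2$ is strictly decreasing in $\sigma_i$, the same argument gives the reverse inequality. $\square$
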